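# Constrained Consensus with Inconsistent Sets: The Optimal Dimension-Free Disagreement Ratio for Feasible States and Unaligned Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much agreement can be guaranteed on a strongly connected directed graph when the agents' closed convex constraint sets need not intersect. We consider algorithms that keep each state in its own set and measure only relative states, in coordinate frames that are not aligned. The variance of the states is compared with the least variance that the sets allow. The best ratio that can be approached at a dimension-free rate is exactly $1/(1-\sigma^2)$, where $\sigma$ is the optimal one-step contraction factor of linear averaging on the graph with signed weights. On the directed ring of $n$ agents the ratio is $1/\sin^2(\pi/n)$. The lower bound covers randomized algorithms with unlimited memory and computation, in a dimension proportional to the number of steps. For smooth strongly convex costs, the ratio is attained by a recent projection algorithm with suitable weights and a small constant step. If one set is bounded, that algorithm converges to the projection equilibrium of least total cost.

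## 1 INTRODUCTION

In constrained optimal consensus, agents with private costs and private constraint sets seek a common optimal decision. The paper *Distributed Constrained Optimal Consensus Under a Directed Graph* (Anonymous), called DCOC below, gives a constant-step algorithm for balanced directed graphs. It uses only relative states and keeps each state in its own set. Its squared residuals, including the variance of the states, have ergodic rate $O(1/k)$.

That result assumes that the sets intersect, which no agent can check locally. A small error in the data can destroy the intersection. We ask how far the result extends without this assumption, and whether any algorithm with the same information can do better.

### 1.1 RELATED WORK

The closest results fall into three groups.

**Consistent constraints:** DCOC adds projections to an integral scheme of the type studied by Kia et al. (2015). Hamedani & Aybat (2017) obtain accelerated rates when a primal-dual solution exists and auxiliary variables are exchanged. Arjevani & Shamir (2015) and Yarmoshik et al. (2026) prove communication lower bounds, the latter with private affine constraints. These bounds limit the speed at which an error tends to zero.

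**Inconsistent constraints:** Dykstra's method for two sets (Bauschke & Borwein, 1994) and its parallel version (Iusem & De Pierro, 1991) find an optimal least-squares compromise when one exists. Cyclic projections converge to a cycle if one set is bounded (Gubin et al., 1967). For three or more sets, cycles have no variational characterization (Baillon et al., 2012), although their difference vectors are unique (Alwadani et al., 2021). Lou et al. (2016) treat networks whose states may leave their sets, and Campoy et al. (2026) study graph splitting methods with auxiliary variables. Each of these results concerns a particular family of iterations.

**Averaging and equilibrium efficiency:** Xiao & Boyd (2004) optimize averaging weights by semidefinite programming, and $\sigma$ is the directed version of their per-step factor. Perakis (2007) bounds the inefficiency of an equilibrium by the asymmetry of its operator. Our inequality (2) is a smoothness certificate of this kind (Roughgarden, 2015). We show that the best such certificate also limits algorithms that do not seek an equilibrium.

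### 1.2 CONTRIBUTION

For each strongly connected graph $\mathcal G$ and quadratic disagreement measure $W$, we define a number $\rho(\mathcal G,W)$ by a semidefinite program. For the variance it equals $1/(1-\sigma^2)$.

**Upper bound:** For smooth strongly convex costs and arbitrary nonempty closed convex sets, the DCOC algorithm with optimal signed weights and a small step attains the ratio $\rho(\mathcal G,W)$ in time average. We determine exactly when its states converge, and identify the limit (Theorem 3.2).

**Lower bound:** No algorithm with feasible states and unaligned frames approaches a smaller ratio at a dimension-free rate (Theorem 4.3 and Corollary 4.4). This holds even if the agents randomize and pool all their readings. On the directed ring, the DCOC algorithm with its original weights is therefore optimal in this class.

**Inequality constraints:** The second DCOC algorithm has no such convergence theorem. On two disjoint discs it fails to converge for all but countably many step sizes (Proposition 5.1).

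## 2 BACKGROUND AND PROBLEM STATEMENT

### 2.1 GRAPH THEORY

The graph $\mathcal G$ has nodes $1,\dots,n$, with $n\ge2$. An edge $(j,i)$ means that agent $i$ observes agent $j$.

**Assumption 2.1** *The graph $\mathcal G$ is strongly connected.*

Let $\Pi=I-\frac1n\mathbf 1\mathbf 1^T$. Matrices of size $n$ act blockwise on $x=(x_1,\dots,x_n)\in(\mathbb R^p)^n$, and matrix norms are spectral norms. The signed balanced Laplacians of $\mathcal G$ form the linear space

$$\mathcal B=\{B\in\mathbb R^{n\times n}:\ B\mathbf 1=B^T\mathbf 1=0,\ \ B_{ij}=0\text{ unless }i=j\text{ or }(j,i)\text{ is an edge}\}.$$

For $B\in\mathcal B$ we have $B=\Pi B=B\Pi$, and $(Bx)_i=\sum_jB_{ij}(x_j-x_i)$ uses only relative states. Put

$$\sigma=\min_{B\in\mathcal B}\|\Pi-B\|.$$

Fix a symmetric positive semidefinite matrix $W$ with kernel $\mathbb R\mathbf 1$. The *disagreement* of $x$ is

$$\Delta(x)=\sum_{i,j}W_{ij}\langle x_i,x_j\rangle. \tag{1}$$

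The choice $W=\Pi$ gives the unnormalized variance $\sum_i\|x_i-\bar x\|^2$, which is the consensus residual of DCOC. If $L$ is the Laplacian of positive balanced weights on $\mathcal G$, then $W=(L+L^T)/2$ gives the *edge disagreement*.

**Definition 2.2** *The number $\rho(\mathcal G,W)$ is the infimum of all $\rho$ for which some $B\in\mathcal B$ satisfies*

$$\Delta(x)-\rho\,\Delta(y)\le 2\langle x-y,Bx\rangle\qquad\text{for all }x,y\in\mathbb R^n. \tag{2}$$

This is a linear matrix inequality in $(B,\rho)$. Summing over coordinates extends it to $x,y\in(\mathbb R^p)^n$.

### 2.2 MAIN LEMMAS

**Lemma 2.3** *Under Assumption 2.1, the following hold.*

*(a) The number $\rho(\mathcal G,W)$ is finite, attained and at least 1. It equals 1 if and only if $W\in\mathcal B$.*

*(b) $\rho(\mathcal G,\Pi)=1/(1-\sigma^2)$.*

*(c) For the edge disagreement, (2) holds with $B=L$ and $\rho=1/\sin^2(\pi/n)$.*

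The next lemma is a standard use of rotation invariance, as in Braverman et al. (2020). We write $\mathbf e_i$ for coordinate vectors.

**Lemma 2.4** *Let $O$ be a Haar-distributed orthogonal $N\times N$ matrix, and let $K\le N$. Choose $\xi^1,\dots,\xi^K\in\mathbb R^N$ in turn, each as a measurable function of an independent random seed and the earlier answers $O^T\xi^l$. Then*

$$\mathbb E\operatorname{dist}^2\big(O\mathbf e_1,\operatorname{span}\{\xi^1,\dots,\xi^K\}\big)\ge1-K/N.$$

Both lemmas are proved in Appendix A.1.

### 2.3 CONVEX SET ANALYSIS

We denote the projection onto a closed convex set $C$ by $P_C$.

**Lemma 2.5** *(Kinderlehrer & Stampacchia, 1980, Chapter II) Let $C$ be a nonempty closed convex subset of a Euclidean space. Let $B$ be a linear map with $\langle Bx,x\rangle\ge\lambda\|x\|^2$ on that space, where $\lambda>0$. Then exactly one $v\in C$ satisfies $\langle Bv,c-v\rangle\ge0$ for all $c\in C$.*

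## 3 OPTIMAL CONSENSUS ALGORITHM WITH INCONSISTENT SET CONSTRAINTS

### 3.1 PROBLEM STATEMENT

**Assumption 3.1** *Each $\Omega_i\subseteq\mathbb R^p$ is nonempty, closed and convex. Each $f_i:\mathbb R^p\to\mathbb R$ is $m_i$-strongly convex, with $m_i>0$, and has an $M$-Lipschitz gradient.*

Write $\Omega=\Omega_1\times\dots\times\Omega_n$ and $f(x)=\sum_if_i(x_i)$. The least disagreement allowed by the sets is

$$\Delta^*=\inf_{y\in\Omega}\Delta(y).$$

The goal is to keep $x(k)\in\Omega$ while bringing $\Delta(x(k))$ within a constant factor of $\Delta^*$. If the sets intersect, this requires exact consensus.

### 3.2 ALGORITHM DESIGN

Take $B\in\mathcal B$ with $\langle Bx,x\rangle\ge\lambda\|\Pi x\|^2$ for some $\lambda>0$. Every solution of (2) has this property, as is seen by setting $y=0$. From $x(0)\in\Omega$ and $w(0)=0$, iterate

$$\begin{aligned}
\mu_i(k)&=P_{\Omega_i}\Big(x_i(k)-\alpha_i\big[(Bx(k))_i+\nabla f_i(x_i(k))+w_i(k)\big]\Big),\\
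x(k+1)&=x(k)+T(\mu(k)-x(k)),\\
w(k+1)&=w(k)+TBx(k).
\end{aligned}\tag{3}$$

For $B=L$ this is algorithm (5) of DCOC, with the sign of the integrator taken from equations (8) and (13) of that paper.

*Equilibrium analysis:* When the sets do not intersect, $w$ has no equilibrium. We use instead the set of *projection equilibria*

$$X=\{x\in\Omega:\ x_i=P_{\Omega_i}(x_i-(Bx)_i)\text{ for all }i\}.$$

On the directed ring these are the cycles of the method of cyclic projections. Apply Lemma 2.5 to the closure of $\Pi\Omega$ in the range of $\Pi$. It gives a unique *gap vector* $v$ in that closure with

$$\langle Bv,\Pi y-v\rangle\ge0\qquad\text{for all }y\in\Omega. \tag{4}$$

A point $x\in\Omega$ belongs to $X$ exactly when $\langle Bx,y-x\rangle\ge0$ for all $y\in\Omega$. Hence $X=\{x\in\Omega:\Pi x=v\}$, which is closed and convex.

The set $X$ is nonempty whenever $\Pi\Omega$ is closed, for example if one $\Omega_i$ is bounded or all are polyhedra. If the sets intersect, then $v=0$ and $X$ consists of the feasible consensus points.

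*Stability analysis:* The variable $z=-Bx-w$ satisfies

$$z(k+1)=z(k)-TB(\Pi\mu(k)-v)-TBv. \tag{5}$$

The last term is a constant drift, which makes $z$ unbounded when $v\neq0$. By (4), the drift is normal to $\Omega$ at every point of $X$. It therefore cannot increase the Lyapunov function of DCOC, once that function is centered at such a point.

**Theorem 3.2** *Let Assumptions 2.1 and 3.1 hold, and take $B$ and $\lambda$ as above. Suppose that $\alpha_i>1/m_i$, put $\bar\alpha=\max_i\alpha_i$, and let*

$$0<T\le\min\Big\{\frac1{2+2\bar\alpha M},\ \frac{\lambda}{2\bar\alpha\|B\|^2}\Big\}. \tag{6}$$

*Then $x(k)\in\Omega$ for all $k$, and the following hold.*

*(a) $\frac1k\sum_{t<k}\big(\|x(t)-\mu(t)\|^2+\|\Pi x(t)-v\|^2\big)\to0$.*

*(b) The states converge if and only if $X\ne\emptyset$. In that case the limit is the unique minimizer of $f$ on $X$, and the average in (a) is $O(1/k)$.*

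*(c) If a positive multiple of $B$ satisfies (2) with constant $\rho$, then*

$$\lim_{k\to\infty}\frac1k\sum_{t<k}\Delta(x(t))=\Delta(v)\le\rho\,\Delta^*.$$

*Proof:* See Appendix A.2. ∎

Optimal weights thus attain $\rho(\mathcal G,W)$. By Lemma 2.3(c), the original weights of any strongly connected balanced graph give a ratio of at most $1/\sin^2(\pi/n)$ for the edge disagreement. No constraint qualification or Lagrange multiplier is needed.

## 4 LOWER BOUND FOR FEASIBLE RELATIVE-STATE ALGORITHMS

### 4.1 PROBLEM STATEMENT

A relative state is measured in the coordinate frame of the observer. We represent the frame of agent $i$ by an unknown orthogonal matrix $Q_i$. The agent's *local data* are $f_i\circ Q_i$ and $Q_i^T\Omega_i$. Its *readings* at step $t$ are $Q_i^T(x_j(t)-x_i(t))$, one for each edge $(j,i)$.

**Definition 4.1** *A feasible relative-state algorithm chooses, at each step $k\ge0$, the local positions $Q_i^Tx_i(k)\in Q_i^T\Omega_i$. The choice may depend on $\mathcal G$, $W$ and the local data of all agents. It may also depend measurably on a random seed and on all earlier readings of all agents. The algorithm is frame-independent if it is deterministic and its trajectory $x(k)$ does not depend on $Q_1,\dots,Q_n$.*

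This grants more than a distributed implementation has. The agents share an origin, know their sets completely, and may pool any numbers they hold. Algorithm (3) with $x_i(0)=P_{\Omega_i}(0)$ is a frame-independent member of the class.

### 4.2 CONSTRUCTION OF THE HARD INSTANCE

*Equilibrium analysis:* We first find a configuration that is an equilibrium for every choice of weights. It comes from the dual of (2), by the Gram matrix technique of performance estimation (Drori & Teboulle, 2014).

**Lemma 4.2** *Let Assumption 2.1 hold and let $0<\rho'<\rho(\mathcal G,W)$. There are $a_i,d_i\in\mathbb R^{3n}$, with $d_i\neq0$, such that $\Delta(a)>0$, $\Delta(a)\ge\rho'\Delta(a+d)$, and*

$$\langle d_i,a_j\rangle=0\qquad\text{whenever }j=i\text{ or }(j,i)\text{ is an edge}. \tag{7}$$

If all agents move by $d_i$, the disagreement is divided by at least $\rho'$. Yet everything that agent $i$ sees at $a$ is orthogonal to $d_i$.

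*Information analysis:* To defeat exploration, we hide each $d_i$ among $N$ indistinguishable directions. Identify $\mathbb R^p$ with $\mathbb R^{3n}\otimes\mathbb R^N$, and let $P_i$ be the orthogonal projector onto $\mathbb Rd_i$. For an orthogonal $N\times N$ matrix $O$, define

$$\begin{aligned}
f_i(x)&=\tfrac12\|x\|^2,\\
\Omega_i&=\{a_i\otimes O\mathbf e_1+d_i\otimes\xi:\ \xi\in\mathbb R^N,\ \|\xi\|\le1\},\\
Q_i&=P_i\otimes I+(I-P_i)\otimes O.
\end{aligned}\tag{8}$$

Progress requires finding $O\mathbf e_1$, whereas the readings supply only products with $O^T$.

**Theorem 4.3** *Let Assumption 2.1 hold and let $0<\rho'<\rho(\mathcal G,W)$.*

*(a) Let $N\ge n(k+1)$ and $p=3nN$. For every feasible relative-state algorithm, some instance (8) has $\Delta^*>0$ and*

$$\mathbb E\min_{0\le t\le k}\Delta(x(t))\ \ge\ \Big(1-\frac{n(k+1)}N\Big)\Delta(a)\ \ge\ \Big(1-\frac{n(k+1)}N\Big)\rho'\Delta^*.$$

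*(b) There are $n$ segments in $\mathbb R^{3n}$, with $\Delta^*>0$ and $f_i=\frac12\|\cdot\|^2$, on which every frame-independent algorithm has $\Delta(x(k))\ge\rho'\Delta^*$ for all $k$.*

Call a ratio $C\ge0$ *attainable* if some feasible relative-state algorithm satisfies

$$\mathbb E\,\frac1k\sum_{t<k}\Delta(x(t))\le C\Delta^*+\varepsilon_k$$

on all instances with $f_i=\frac12\|\cdot\|^2$ and nonempty closed convex sets in the unit ball. Here $\varepsilon_k\to0$ may depend on $\mathcal G$ and $W$, but not on the dimension, the sets or the frames.

**Corollary 4.4** *Under Assumption 2.1, the least attainable ratio is $\rho(\mathcal G,W)$. For the variance it is $1/(1-\sigma^2)$. For the edge disagreement, the ratio 1 is attainable if and only if every edge has its reverse.*

*Proof:* Lemma 4.2, Theorem 4.3 and Corollary 4.4 are proved in Appendix A.3. ∎

The restrictions in Definition 4.1 matter. Agents that may leave their sets can relay any vector by moving along it, and so simulate the complete graph. Agents with a common frame and room to move can encode coordinates in their motion.

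The lower bound does survive small tolerances. Allow states within distance $\delta$ of their sets, and adversarial reading errors of norm at most $2\delta$. The adversary can then report the relative states of $x_i'=P_{\Omega_i}(x_i)$. Theorem 4.3(a) applies to $x'$, and $\sqrt{\Delta(x)}\ge\sqrt{\Delta(x')}-\delta\sqrt{n\|W\|}$.

## 5 EXAMPLES

**Directed ring.** Identify the plane with $\mathbb C$, and put $a_j=e^{2\pi\mathrm ij/n}$ and $b_j=(a_j-a_{j-1})/2$. Then $b_j-a_j$ is perpendicular to $a_j-a_{j-1}$, so $\langle a-b,Ba\rangle=0$ for all $B\in\mathcal B$. The polygon $b$ is similar to $a$ with scale $\sin(\pi/n)$. Thus (2) gives $\rho(\mathcal G,W)\ge1/\sin^2(\pi/n)$ for every $W$.

Equality holds for the edge disagreement by Lemma 2.3(c). It also holds for the variance, because unit weights give $\|\Pi-L/2\|=\cos(\pi/n)$. The ratio is $4/3$ for three agents, and about $40.9$ for the ring of twenty agents simulated in DCOC. Since $\mathcal B=\mathbb RL$, the original weights are optimal for every $W$.

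**Edge-transitive undirected graphs.** Averaging over transposition and automorphisms shows that a multiple of the unweighted Laplacian attains $\sigma$. If its extreme positive eigenvalues are $\lambda_2$ and $\lambda_n$, then $\sigma=(\lambda_n-\lambda_2)/(\lambda_n+\lambda_2)$, and

$$\rho(\mathcal G,\Pi)=\frac{(\lambda_2+\lambda_n)^2}{4\lambda_2\lambda_n}.$$

This equals $(n+1)^2/(4n)$ on a star with $n\ge3$ nodes, and 1 on the complete graph.

**Inequality constraints.** Take two agents joined in both directions with unit weights. Let $f_i=\frac12\|\cdot\|^2$ on $\mathbb R^2$, and let

$$g_1(x)=\|x-(2,0)\|^2-1,\qquad g_2(x)=\|x+(2,0)\|^2-1.$$

If the discs $\{g_i\le0\}$ are treated as set constraints, Theorem 3.2 gives convergence. If they are treated as inequalities, the second DCOC algorithm, in the form of its equations (15) and (16), uses

$$\begin{aligned}
\mu_i&=x_i-\alpha\big[(Lx)_i+x_i+w_i+\gamma_i\nabla g_i(x_i)\big],\\
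\gamma_i(k+1)&=(1-T\alpha_\gamma)\gamma_i+T\alpha_\gamma\big[\gamma_i+g_i(x_i)+\langle\nabla g_i(x_i),\mu_i-x_i\rangle\big]^+.
\end{aligned}\tag{9}$$

The right sides are evaluated at step $k$, and $x$ and $w$ are updated as in (3) with $B=L$.

**Proposition 5.1** *Fix $\alpha,\alpha_\gamma>0$, and start (9) from $x_1=x_2=(0,1)$, $w=0$ and $\gamma=0$. For all but countably many $T\in(0,1/\alpha_\gamma]$, the states do not converge.*

*Proof:* See Appendix A.4. ∎

## 6 CONCLUSION

We have removed the intersection assumption from the set-constrained DCOC algorithm and found the resulting loss of agreement. With optimal weights, its limiting average disagreement is at most $\rho(\mathcal G,W)$ times the least possible. No algorithm with feasible states and unaligned frames improves this factor at a dimension-free rate. The best ratio for frame-dependent algorithms with unlimited time in a fixed dimension remains open.

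## A APPENDIX

### A.1 PROOFS OF LEMMAS 2.3 AND 2.4

Each directed cycle has a Laplacian in $\mathcal B$. It is given by $(Bx)_i=x_i-x_j$ for the edges $(j,i)$ of the cycle, and by $(Bx)_i=0$ at other nodes.

*Lemma 2.3(a).* Let $B$ be a large multiple of the sum of all cycle Laplacians. Strong connectivity then gives $\langle x,Bx\rangle\ge\Delta(x)$. For large $\rho$ we also have $2\langle y,Bx\rangle\le\Delta(x)+\rho\Delta(y)$, so (2) holds.

Setting $x=y$ in (2) shows that $\rho\ge1$. Setting $y=Bx/(\rho\|W\|)$ gives $\|Bx\|^2\le2\rho\|W\|\langle x,Bx\rangle$. Hence $\|B\|\le2\rho\|W\|$, and the infimum is attained by compactness.

If $W\in\mathcal B$, then $(W,1)$ satisfies (2). Conversely, let $(B,1)$ satisfy (2). The function $y\mapsto\Delta(y)-\Delta(x)+2\langle x-y,Bx\rangle$ is then minimized at $y=x$. Its gradient there is $2Wx-2Bx$, so $B=W$.

*Lemma 2.3(b).* Let $W=\Pi$ and $x\perp\mathbf 1$. The worst choice in (2) is $y=Bx/\rho$. Thus (2) is equivalent to $\|x\|^2-2\langle x,Bx\rangle+\|Bx\|^2/\rho\le0$, that is, to

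$$\|x-Bx/\rho\|^2\le(1-1/\rho)\|x\|^2.$$

Some $B\in\mathcal B$ satisfies this for all $x\perp\mathbf 1$ exactly when $\sigma^2\le1-1/\rho$.

*Lemma 2.3(c).* A cycle Laplacian $B$ of length $\ell\le n$ is normal. Its nonzero eigenvalues $\nu_j=1-e^{2\pi\mathrm ij/\ell}$ satisfy

$$\operatorname{Re}\nu_j=|\nu_j|\sin(\pi j/\ell)\ge|\nu_j|\sin(\pi/n),\qquad 1\le j<\ell.$$

Young's inequality in an orthonormal eigenbasis gives

$$2\langle y,Bx\rangle\le\langle x,Bx\rangle+\frac{\langle y,By\rangle}{\sin^2(\pi/n)}.$$

A positive circulation is a nonnegative combination of directed cycles, so the same inequality holds for $L$. Since $\Delta(x)=\langle x,Lx\rangle$, this is (2).

*Lemma 2.4.* Gram–Schmidt gives orthonormal vectors $q_1,\dots,q_K$ with $\xi^l\in\operatorname{span}\{q_1,\dots,q_l\}$. When a query lies in the earlier span, add a new direction by a fixed rule. Each $q_l$ is determined by the seed and $O^Tq_1,\dots,O^Tq_{l-1}$.

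Conditionally on the seed and these answers, the law of $O^T$ is invariant under left multiplication by orthogonal maps that fix the answers. This holds initially, and conditioning on one more answer preserves invariance under its stabilizer. So $O^Tq_l$ is uniform on the unit sphere orthogonal to the earlier answers.

The answers therefore form a uniformly random orthonormal family. Hence $\mathbb E\langle q_l,O\mathbf e_1\rangle^2=1/N$ for each $l$, and summing proves the lemma. ∎

### A.2 PROOF OF THEOREM 3.2

Since $T\le1$, convexity keeps $x(k)$ in $\Omega$. Define

$$q(x)=\sum_i\frac{\|x_i\|^2}{2\alpha_i},\qquad h=f-q,\qquad m=\min_i\Big(m_i-\frac1{\alpha_i}\Big)>0.$$

Then $h$ is $m$-strongly convex with an $M$-Lipschitz gradient. Put $\theta=z-\nabla h(x)$, so that $\mu_i=P_{\Omega_i}(\alpha_i\theta_i)$. For a fixed $y\in\Omega$, let

$$\Phi(\theta)=\max_{u\in\Omega}\{\langle\theta,u-y\rangle-q(u)+q(y)\}\ge0.$$

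The maximizer is $\mu$. Hence $\nabla\Phi(\theta)=\mu-y$, and this gradient is $\bar\alpha$-Lipschitz. Consider the Lyapunov function

$$V=\big[h(y)-h(x)-\langle\nabla h(x),y-x\rangle\big]+\Phi(\theta)\ \ge\ \frac m2\|x-y\|^2. \tag{10}$$

*One-step estimate.* A superscript $+$ denotes the next step. Write

$$r=\mu-x,\qquad e=\Pi\mu-v,\qquad \eta=\Pi y-v,\qquad g=\nabla h(x^+)-\nabla h(x).$$

The bracket in (10) changes by

$$h(x)-h(x^+)+\langle\nabla h(x),x^+-x\rangle+\langle g,x^+-y\rangle\le\langle g,x^+-y\rangle. \tag{11}$$

By (5), $\theta^+=\theta-g-TBe-TBv$. The maximum defining $\Phi(\theta^+)$ is attained at $\mu^+$, so

$$\Phi(\theta^+)\le\Phi(\theta-g-TBe)-T\langle Bv,\mu^+-y\rangle.$$

Inequality (4) gives $-\langle Bv,\mu^+-y\rangle\le\langle Bv,\eta\rangle$. Using the smoothness of $\Phi$, we obtain

$$\Phi(\theta^+)-\Phi(\theta)\le-\langle g+TBe,\mu-y\rangle+\bar\alpha\|g\|^2+\bar\alpha T^2\|Be\|^2+T\langle Bv,\eta\rangle. \tag{12}$$

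Note that $x^+-\mu=-(1-T)r$ and $\langle Be,\mu-y\rangle=\langle Be,e-\eta\rangle$. Since $x^+-x=Tr$, cocoercivity and strong convexity give $\|g\|^2\le MT\langle g,r\rangle$ and $\langle g,r\rangle\ge mT\|r\|^2$. Adding (11) and (12), and then using (6), yields

$$\begin{aligned}
V^+-V&\le-(1-T-\bar\alpha MT)\langle g,r\rangle-T(\lambda-\bar\alpha T\|B\|^2)\|e\|^2+T\langle B(e+v),\eta\rangle\\
&\le-\frac T2\big(m\|r\|^2+\lambda\|e\|^2\big)+T\langle B(e+v),\eta\rangle.
\end{aligned}\tag{13}$$

*Part (a).* Use $\langle Be,\eta\rangle\le\frac\lambda4\|e\|^2+\|B\|^2\|\eta\|^2/\lambda$ and sum (13). Since $V\ge0$,

$$\limsup_{k\to\infty}\frac1k\sum_{t<k}\Big(\frac m2\|r(t)\|^2+\frac\lambda4\|e(t)\|^2\Big)\le\frac{\|B\|^2\|\eta\|^2}\lambda+\|Bv\|\,\|\eta\|.$$

The left side does not depend on $y$. The right side can be made arbitrarily small, because $v$ lies in the closure of $\Pi\Omega$. As $\Pi x-v=e-\Pi r$, part (a) follows.

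*Part (b).* If the states converge, part (a) places their limit in $X$. Conversely, suppose that $X\ne\emptyset$, and take $y=x^*$, the minimizer of $f$ on $X$. Then $\eta=0$, so $V$ is nonincreasing and

$$\sum_{t\ge0}\big(m\|r(t)\|^2+\lambda\|e(t)\|^2\big)\le\frac{2V(0)}T. \tag{14}$$

This proves the $O(1/k)$ rate. By (10) and (14), the states are bounded and all their cluster points lie in $X$.

To identify the limit, we adapt the subsequence argument of Boyle & Dykstra (1986). By (5),

$$z(k)=-Bx(0)-T\sum_{t<k}Be(t)-kTBv,$$

which lies in the range of $\Pi$. By (4), $\langle Bv,e(k)\rangle\ge0$. Therefore, for $k\ge1$,

$$\begin{aligned}
\langle z(k),\mu(k)-x^*\rangle&=\langle z(k),e(k)\rangle\\
&\le\Big(\|Bx(0)\|+T\|B\|\sum_{t<k}\|e(t)\|\Big)\|e(k)\|\le c\sqrt k\,\|e(k)\|,
\end{aligned}$$

where the constant $c$ comes from (14) and the Cauchy–Schwarz inequality.

Square summability forces $\liminf_k\sqrt k\|e(k)\|=0$. Choose a subsequence on which this quantity tends to zero and $x(k)\to\hat x\in X$. Along it, $\mu(k)\to\hat x$ as well. Expanding (10) gives

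$$V=f(x^*)-h(x)-q(\mu)-\langle\nabla h(x),r\rangle+\langle z,\mu-x^*\rangle. \tag{15}$$

On the subsequence, $\limsup V\le f(x^*)-f(\hat x)\le0$. Since $V$ is nonnegative and nonincreasing, $V(k)\to0$. By (10), $x(k)\to x^*$.

*Part (c).* The function $\Delta$ is quadratic and $\Delta(x)=\Delta(\Pi x)$, so part (a) gives the limit $\Delta(v)$. Suppose that $(cB,\rho)$ satisfies (2), with $c>0$. For every $y\in\Omega$, inequality (4) gives

$$\Delta(v)-\rho\Delta(y)\le2c\langle v-\Pi y,Bv\rangle\le0.$$

Taking the infimum over $y$ completes the proof. ∎

### A.3 PROOFS OF LEMMA 4.2, THEOREM 4.3 AND COROLLARY 4.4

*Lemma 4.2.* Let $\rho=\rho(\mathcal G,W)$. On $\mathbf 1^\perp\times\mathbf 1^\perp$ consider the quadratic forms

$$F_B(x,y)=\rho\Delta(y)-\Delta(x)+2\langle x-y,Bx\rangle,\qquad B\in\mathcal B.$$

None is positive definite, since otherwise $\rho$ could be decreased. Separate this affine space from the open cone of positive definite forms. We obtain a nonzero linear functional that is nonnegative on that cone and nonpositive on every $F_B$. Being bounded above on the affine space, it vanishes on the terms that are linear in $B$.

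By the spectral theorem, the functional has the form $F\mapsto\sum_{l=1}^{2n-2}F(x^l,y^l)$, where the vectors $x^l,y^l\in\mathbf 1^\perp$ are not all zero. Put $x_i=(x_i^l)_l$ and $y_i=(y_i^l)_l$ in $\mathbb R^{2n-2}$. Then

$$\Delta(x)\ge\rho\Delta(y),\qquad \langle x-y,Bx\rangle=0\quad\text{for all }B\in\mathcal B. \tag{16}$$

We have $\Delta(x)>0$, since otherwise all $x^l$ and $y^l$ would vanish. Hence $\Delta(x)>\rho'\Delta(y)$.

Apply (16) to cycle Laplacians. The edge values $\langle y_i-x_i,x_j-x_i\rangle$ sum to zero around every directed cycle, and so along every closed walk. Let $\psi_j$ be their sum along a walk from $j$ to node 1. By strong connectivity this is well defined, and the value on the edge $(j,i)$ is $\psi_j-\psi_i$.

Define $\tau\in\mathbb R^n$ by $\tau_i=\langle y_i-x_i,x_i\rangle-\psi_i$. Then

$$\langle y_i-x_i,x_j\rangle=\tau_i+\psi_j\qquad\text{whenever }j=i\text{ or }(j,i)\text{ is an edge}.$$

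For $\epsilon>0$, define vectors in $\mathbb R^{2n-2}\times\mathbb R\times\mathbb R^n\times\mathbb R$ by

$$a_i=(x_i,\ \epsilon\psi_i,\ -\tau/\epsilon,\ 0),\qquad d_i=(y_i-x_i,\ -1/\epsilon,\ \epsilon\mathbf e_i,\ 0).$$

They satisfy (7), and $d_i\ne0$. Common translations do not affect $\Delta$, so $\Delta(a)=\Delta(x)+O(\epsilon^2)$ and $\Delta(a+d)=\Delta(y)+O(\epsilon^2)$. A small $\epsilon$ proves the lemma.

*Theorem 4.3(a).* Write $u=O\mathbf e_1$. The choice $\xi=u$ in every set gives

$$\Delta^*\le\Delta(a+d)\le\Delta(a)/\rho'. \tag{17}$$

By (7), $(Ba)_i\perp d_i$ for all $B\in\mathcal B$. So the right side of (2) vanishes at $x_i=a_i\otimes u$ for every $y\in\Omega$. This gives $\Delta^*\ge\Delta(a)/\rho(\mathcal G,W)>0$.

Now draw $O$ from Haar measure. The local sets are

$$Q_i^T\Omega_i=\{a_i\otimes\mathbf e_1+d_i\otimes\xi:\ \|\xi\|\le1\}.$$

They do not depend on $O$, and neither do the local costs. Choosing a local position means choosing a vector $\xi_i(t)$, and the resulting state is

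$$x_i(t)=a_i\otimes u+d_i\otimes\xi_i(t).$$

If $j=i$ or $(j,i)$ is an edge, then $P_ia_j=0$ by (7). Therefore

$$Q_i^Tx_j(t)=a_j\otimes\mathbf e_1+P_id_j\otimes\xi_j(t)+(I-P_i)d_j\otimes O^T\xi_j(t).$$

Every reading is thus determined by the vectors $\xi_j(t)$ and the answers $O^T\xi_j(t)$. Lemma 2.4 applies to the $n(k+1)$ vectors chosen at steps $0,\dots,k$.

Let $R$ be the orthogonal projector onto the complement of their span. Applying $I\otimes R$ to every state cannot increase $\Delta$, and it maps $x_i(t)$ to $a_i\otimes Ru$. Hence

$$\min_{0\le t\le k}\Delta(x(t))\ge\|Ru\|^2\Delta(a),\qquad \mathbb E\|Ru\|^2\ge1-\frac{n(k+1)}N.$$

By Fubini's theorem, some fixed $O$ satisfies the first inequality of the theorem, with the expectation taken over the seed. The second inequality follows from (17).

*Theorem 4.3(b).* Take $N=1$ and $O=1$, so that $\Omega_i=[a_i-d_i,a_i+d_i]$ and $Q_i=I$. Suppose inductively that $x(t)=a$ for all $t<k$.

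Replace the frame of agent $i$ by the reflection $I-2P_i$. Frame independence leaves the trajectory unchanged. By (7), all local data and all earlier readings are also unchanged, so the algorithm selects the same local position. Hence $(I-2P_i)x_i(k)=x_i(k)$, which forces $x_i(k)=a_i$. The claim now follows from (17).

*Corollary 4.4.* Run (3) with $\alpha_i=2$, an optimal $B$, a step satisfying (6), and $x_i(0)=P_{\Omega_i}(0)$. For sets in the unit ball we have $X\ne\emptyset$, and (15) bounds $V(0)$ independently of the instance and the dimension. Moreover,

$$|\Delta(x)-\Delta(v)|\le2\sqrt n\,\|W\|\,\|\Pi x-v\|\qquad\text{for }x\in\Omega.$$

Thus (14) and Theorem 3.2(c) show that $\rho(\mathcal G,W)$ is attainable, with $\varepsilon_k=O(k^{-1/2})$.

Conversely, let $C$ be attainable and fix $0<\rho'<\rho(\mathcal G,W)$. Scale $a$ and $d$ so that the sets (8) lie in the unit ball. This scaling does not depend on $N$. Theorem 4.3(a) with $N=nk(k+1)$, together with (17), gives

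$$(1-1/k)\Delta(a)\le C\Delta(a)/\rho'+\varepsilon_k.$$

Letting $k\to\infty$ yields $C\ge\rho'$, and hence $C\ge\rho(\mathcal G,W)$. The remaining claims follow from Lemma 2.3. ∎

### A.4 PROOF OF PROPOSITION 5.1

The two trajectories are mirror images in the vertical axis. They share a multiplier $\gamma(k)\ge0$ and a second coordinate $\zeta(k)$, which satisfies

$$\zeta(k+1)=\big[1-T\alpha(1+2\gamma(k))\big]\zeta(k),\qquad\zeta(0)=1. \tag{18}$$

For fixed $k$, the value $\gamma(k)$ is given by one of finitely many polynomials in $T$, according to the branches of $[\cdot]^+$ taken. On each branch, the bracket in (18) is a polynomial with constant term 1. Outside a countable set of steps $T$, we therefore have $\zeta(k)\ne0$ for all $k$.

Fix such a step, and suppose that $x(k)\to\hat x$. Then $\mu-x\to0$, and (9) gives

$$\gamma(k+1)-\gamma(k)=T\alpha_\gamma\max\{-\gamma(k),\ g_1(\hat x_1)+o(1)\}.$$

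If $g_1(\hat x_1)\le0$, then $\gamma(k)=o(k)$, and the first line of (9) gives $w(k)=o(k)$. Since $w(k)/k\to TL\hat x$, we get $\hat x_1=\hat x_2$. By symmetry this point lies on the vertical axis, where $g_1\ge3$, a contradiction.

Hence $g_1(\hat x_1)>0$ and $\gamma(k)\to\infty$. Then (18) gives $|\zeta(k)|\to\infty$, which contradicts convergence. ∎
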